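# Approximating All Optimal Cuts in Chubanov's Method by a Randomized Excessive Gap Technique

Claude

*Autonomous unpublished manuscript*

Chubanov's method maintains upper bounds on the variables of the system $Ax=0$, $0\le x\le \mathbf 1$. A call of its basic procedure may improve only one of them. We ask what it costs to find the best bounds for all $n$ variables. If the system has a positive solution, or if $A$ is integer, we obtain them all within a factor $1+\varepsilon$ in an expected number of $\tilde O(n^{2.528}/\varepsilon)$ real operations, after a centering phase that costs as much as solving one linear program. For fixed $\varepsilon$, the work per variable after centering is therefore far less than one multiplication by the projection matrix. The algorithm is randomized, but its output is always correct.

**Keywords:** *Linear homogeneous systems, Bound tightening, Excessive gap, Rectangular matrix multiplication.*

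## 1. Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$. Chubanov's method [5] solves the problem

$$\text{find } x\in\mathbb R^n \text{ with } Ax=0,\quad x>0. \tag{1}$$

It keeps a vector $d$ of upper bounds for the solutions of

$$Ax=0,\qquad 0\le x\le \mathbf 1. \tag{2}$$

Its Basic Procedure (BP) either settles (1) or finds a *cut*, which halves an entry of $d$. Wei and Roos [17] base the BP on Nesterov's excessive gap technique [11], at a cost of $O(n^{3.5})$ operations per call; see also [14]. Their BP ends by choosing a nonempty set of variables to cut. This set may be a singleton, and the cut may be far from the best one.

The best possible vector of bounds is given by

$$d_j^*:=\max\{x_j : x \text{ satisfies (2)}\},\qquad j=1,\dots,n.$$

How much does it cost to approximate all of $d^*$? If (1) is feasible and $d^*\le d<2d^*$, then a single rescaling by $d$ leaves no variable that can be cut.

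Computing the ranges of all variables is known elsewhere as bound tightening or flux variability analysis [8]. An approximate analytic center determines $d^*$ only within a factor of order $n$. Solving the $n$ linear programs separately by the methods of [6, 9] takes about $n^{\omega+1}$ operations, where $\omega$ is the exponent of matrix multiplication. Jiang, Kyng and Zöcklein [9] show that a long interior-point step costs only $\tilde O(n^2)$ operations once a projection matrix is known. Spending that much on each variable still gives a cubic total. First-order methods for programs with a common matrix are run in batches in practice [2], but we have found no subcubic bound in the literature, even for a constant factor.

Let $\omega(1,\kappa,1)$ be the exponent for multiplying an $n\times n^\kappa$ matrix by an $n^\kappa\times n$ matrix. It does not change when the three dimensions are permuted. We fix $\kappa$ such that

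$$\tfrac12<\kappa\le\tfrac34,\qquad \omega(1,\kappa,1)<1+2\kappa. \tag{3}$$

By [16], we may take $\kappa=0.528$. We count arithmetic operations on reals, comparisons, square roots, exponentials and random bits at unit cost, and make no claim about bit complexity. The notation $\tilde O$ hides powers of the logarithms of the dimension and of the inverse accuracy. Finally, let $\rho$ be the maximum of $\min_j x_j$ subject to (2).

**Theorem 1.1.** Let $0<\varepsilon\le1$, and assume one of the following.

(i) Problem (1) is feasible. In this case put $\ell=\log(4/\rho)$.

(ii) The matrix $A$ is integer, and a bound $\Delta$ on the absolute values of its $m\times m$ subdeterminants is given. In this case put $\ell=\log(4n\Delta/\varepsilon)$.

Then a randomized algorithm returns a vector $d$ that always satisfies $d^*\le d\le(1+\varepsilon)d^*$. Its expected number of operations is

$$\tilde O\!\left(n^{2+\kappa}/\varepsilon\right)+n^{\omega+o(1)}\,\ell .$$

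In case (ii), Hadamard's inequality supplies $\Delta$. The second term is the cost of one linear program and is paid once. It dominates when $\ell$ is large. The first term does not depend on the entries of $A$. It also covers $n$ arbitrary linear objectives over a centered polytope with $O(n)$ inequalities (Theorem 5.1).

Our method maintains an excessive gap condition while seeing only a few random linear measurements of its residual per iteration. All $n$ programs can use the same measurement vectors, and these can be drawn in advance. A block of $S$ iterations then needs a few *rectangular* matrix products and $\tilde O(S^2)$ further operations per program.

The measurements are what gives the exponent $2+\kappa$. Recomputing the residuals in full would cost $n^\omega+nS^2$ per block and lead to the exponent $(3+\omega)/2$. That is $2.625$ even with the recently announced bound $\omega\le 9/4$ [13]. In contrast, cutting the rectangles into squares already allows every $\kappa>1/(4-\omega)$ in (3), which is better unless $\omega=2$.

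Several ingredients come from earlier work. Exponential weights with sampled gradients go back to [7], and random directions are used in [12]. Sketched projections appear in [10], and sketches that detect fast-moving coordinates in [3]. The use of one fixed projection, an $\ell_1$ bound relative to a center, and a decrease proportional to the squared residual is close to [9]. The balance in (3) is that of Zwick's shortest path algorithm [18].

Section 2 contains the preliminaries and the algorithm. Section 3 bounds the number of iterations, and Section 4 their cost. In Section 5 we derive the cuts and prove Theorem 1.1.

## 2. Preliminaries

We write $\mathcal N_A$ and $\mathcal R_A$ for the null space and the row space of $A$. Products, quotients, absolute values and exponentials of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean norm. For $v\in\mathcal R_A$, the cut of [15, 17] is

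$$x_j\le\sigma_j(v):=\mathbf 1^T\Big(\frac{v}{-v_j}\Big)^+,$$

with $\sigma_j(v)=\infty$ if $v_j=0$. It holds for all solutions of (2), because $v^Tx=0$. Cuts of this form suffice to reach $d^*$.

**Lemma 2.1.** If $\pi,\pi'\ge0$ and $v=e_j+\pi-\pi'\in\mathcal R_A$, then

$$d_j^*\le\min\{1,\sigma_j(v)\}\le\mathbf 1^T\pi'.$$

Equality holds throughout for some such $\pi,\pi'$.

**Proof.** Only the second inequality needs an argument, and we may assume $\mathbf 1^T\pi'<1$. Then $v_j\ge1-\pi_j'>0$. The absolute values of the negative entries of $v$ add up to at most $\mathbf 1^T\pi'-\pi'_j\le(1-\pi'_j)\mathbf 1^T\pi'$, which gives the inequality. Minimizing $\mathbf 1^T\pi'$ is the dual of the linear program that defines $d_j^*$, so equality can be attained. ■

Until Section 5 we work with the following problem. Let $\mathcal L$ be a subspace of $\mathbb R^N$, $N\ge2$. Let $P$ be the orthogonal projection onto $\mathcal L$, and let $Q=I-P$. We are given $b,c\in\mathbb R^N$ for which there exist nonnegative vectors $x^*,y^*$ with

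$$x^*\in b+\mathcal L,\quad y^*\in c+\mathcal L^\perp,\quad (x^*)^Ty^*=0,\quad \mathbf 1^Tx^*\le1,\quad \mathbf 1^Ty^*\le1. \tag{4}$$

For $0<\delta\le1/N$, a *$\delta$-solution* is a pair $\bar x\in b+\mathcal L$, $\bar y\in c+\mathcal L^\perp$ such that

$$\bar x\ge-\delta\mathbf 1,\qquad \bar y\ge-\delta\mathbf 1,\qquad \bar x^T\bar y\le\delta .$$

If $p\in b+\mathcal L$ and $q\in c+\mathcal L^\perp$, then $p-x^*$ is orthogonal to $q-y^*$. Hence

$$p^Tq=p^Ty^*+q^Tx^*. \tag{5}$$

The *residual* of an arbitrary pair $(x,y)$ is

$$g(x,y):=Q(x-b)-P(y-c).$$

It satisfies $x-g(x,y)\in b+\mathcal L$ and $y+g(x,y)\in c+\mathcal L^\perp$.

We use two standard sketches. Each is a random matrix, drawn independently of the vector $a\in\mathbb R^N$ to which it is applied.

- **Norm sketch** [1]. From $O(\lambda)$ rows one obtains a number $\nu$ with $\|a\|\le\nu\le2\|a\|$, except with probability $e^{-\lambda}$.
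- **Coordinate sketch** [4]. For $\alpha\ge1$, from $O(\lambda\alpha^2)$ rows one obtains, in $O(\lambda N)$ further operations, a vector $\tilde a$ with $\|\tilde a-a\|_\infty\le\|a\|/\alpha$, except with probability $Ne^{-\lambda}$.

Let $\lambda=C\lceil\ln(N/\delta)\rceil$, where $C\ge10^4$ is a sufficiently large absolute constant. The other parameters are

$$\eta=\lambda^{-5},\quad T=\Big\lceil\frac{2\lambda^6}{\delta}\Big\rceil,\quad \theta=\sqrt{\frac{8}{\lambda^4T}},\quad S=\lceil N^\kappa\rceil,\quad R=\Big\lfloor\frac1{100\theta}\Big\rfloor,\quad \alpha=100(1+S\theta).$$

Note that

$$\theta\le N^{-1/2},\qquad \theta\sqrt{\lambda T}\le0.01. \tag{6}$$

The iterations are grouped into blocks of length $S$. Within a block, the coordinates outside a working set $W$ are frozen when the residual is evaluated. Algorithm 1 is written as if all its vectors were computed. Section 4 shows how to avoid this.

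---

**Algorithm 1:** $[\bar x,\bar y]=$ RANDOMIZED EXCESSIVE GAP$(P,b,c,\delta)$

INITIALIZE: $U^0=V^0=0$. For $k=0,\dots,T-1$, perform lines 1–8, using a fresh sketch each time one is needed.

1. Put $x^k=\exp(-V^k)/N$ and $y^k=\exp(-U^k)/N$.
2. If $S$ divides $k$, start a block: put $k_0=k$ and $W=\{j:\max(x^k_j,y^k_j)>1/S\}$.
3. If $k>k_0$ and $R$ divides $k-k_0$, estimate $G^k=\sum_{k_0\le i<k}h_ig^i$ by a coordinate sketch. Add to $W$ every $j$ with $|\tilde G^k_j|\ge0.02$.
4. If $|W|>2\lambda S$, **return** failure.
5. Let $(\hat x^k,\hat y^k)$ agree with $(x^k,y^k)$ on $W$ and with $(x^{k_0},y^{k_0})$ elsewhere. Put $g^k=g(\hat x^k,\hat y^k)$.
6. Obtain $\nu_k$ from a norm sketch of $g^k$. Put $h_k=\min\{\eta,\theta/\nu_k\}$, where $\theta/0=\infty$.
7. Draw $\xi^k$ uniformly from $\{-1,1\}^N$ and put $\gamma_k=(\xi^k)^Tg^k$.
8. Put $U^{k+1}=U^k+h_k(\hat x^k-\gamma_k\xi^k)$ and $V^{k+1}=V^k+h_k(\hat y^k+\gamma_k\xi^k)$.

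**Return** the averages $\bar x$ and $\bar y$, with weights $h_k$, of $p^k=\hat x^k-g^k$ and $q^k=\hat y^k+g^k$.

---

## 3. Iteration Bound

We show that $T$ iterations yield a $\delta$-solution with high probability. We analyze the algorithm without line 4, and verify along the way that this line would not stop it. The vectors $x^T,y^T$ at the end of the run are defined as in line 1. Put

$$M_k=\mathbf 1^Tx^k+\mathbf 1^Ty^k,\qquad E^k=\sum_{i<k}h_i(\gamma_i\xi^i-g^i).$$

Then

$$\sum_{i<k}h_ip^i=U^k+E^k,\qquad \sum_{i<k}h_iq^i=V^k-E^k. \tag{7}$$

We call a run *regular* if the following hold throughout.

(a) Every sketch attains its stated accuracy.

(b) $h_k|\gamma_k|\le\theta\sqrt\lambda$.

(c) $\|E^k-E^{k'}\|_\infty\le\theta\sqrt{\lambda(k-k')}$ for all $k'<k$.

(d) If $M_i\le\lambda$ for all $i<k$, then $\big|\sum_{i<k}h_i(x^i-y^i)^T(\gamma_i\xi^i-g^i)\big|\le\lambda\theta\sqrt{\lambda T}$.

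By (a), we have $h_k\|g^k\|\le\theta$. It follows that $\|G^k\|\le S\theta$, and that the estimates in line 3 have error at most $0.01$.

**Lemma 3.1.** A run is regular with probability at least $1-1/(2N)$.

**Proof.** Each sketch is independent of the vector to which it is applied. So (a) fails with probability at most $2TNe^{-\lambda}$.

For (b)–(d), replace a term by zero whenever $h_i\|g^i\|>\theta$. In (d), do so also whenever $M_i>\lambda$. These events are determined before $\xi^i$ is drawn. If (a) holds, the replacements affect none of the assertions.

Condition on everything before the draw of $\xi^i$. Both $\gamma_i$ and

$$\gamma_i\xi^i_j-g^i_j=\sum_{l\ne j}g^i_l\,\xi^i_l\xi^i_j$$

are sums of independent signs, with a coefficient vector of norm at most $\|g^i\|$. After multiplication by $h_i$, each is a variable $Z$ satisfying $\mathbb E\,e^{tZ}\le e^{t^2\theta^2/2}$ for all real $t$. Since $\|x^i-y^i\|_1\le M_i$, Jensen's inequality gives the same bound for a term of (d), with $\lambda\theta$ in place of $\theta$.

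By the Azuma–Hoeffding argument, each scalar inequality in (b)–(d) fails with probability at most $2e^{-\lambda/2}$. There are $O(NT^2)$ of them. For large $C$, the total failure probability is at most $1/(2N)$. ■

The next lemma bounds the effect of freezing. We omit the iteration index where it equals $k$.

**Lemma 3.2.** Suppose that the run is regular and that $M_i\le\lambda$ for all $i\le k$. Then at iteration $k$ we have $|W|\le2\lambda S$ and

$$0.9\,\hat x\le x\le1.1\,\hat x,\qquad 0.9\,\hat y\le y\le1.1\,\hat y. \tag{8}$$

Moreover, the vector $r=(\hat x-x)-(\hat y-y)$ satisfies

$$\|r\|\le3\eta\sqrt{\hat x^T\hat y}+2\lambda\theta. \tag{9}$$

**Proof.** At the start of the block, $|W|\le SM_{k_0}\le\lambda S$. Each index added in line 3 carries an entry of at least $0.01$ in the vector $\sum_{k_0\le i<k}h_i|g^i|$, whose norm is at most $S\theta$. By (6), at most $10^4S^2\theta^2\le\lambda S$ indices are added.

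For $j\in W$ we have $x_j=\hat x_j$ and $y_j=\hat y_j$. Let $j\notin W$, so that $j$ has been frozen since $k_0$ and $\hat x_j,\hat y_j\le1/S$. Put $H=\sum_{k_0\le i<k}h_i\le S\eta$, $G=\sum_{k_0\le i<k}h_ig^i$ and $E'=E^k-E^{k_0}$. Then

$$x_j=\hat x_j\exp(-H\hat y_j-G_j-E'_j),\qquad y_j=\hat y_j\exp(-H\hat x_j+G_j+E'_j).$$

At the last estimate in line 3, or at $k_0$ if there was none, the $j$-th entry of the running sum $G$ had absolute value at most $0.03$. It has since changed by at most $R\theta\le0.01$. Also, $|E'_j|\le0.01$ by (c) and (6), and $H\hat x_j,H\hat y_j\le\eta\le0.01$. Both exponents therefore lie in $[-0.06,0.06]$, which proves (8).

On this interval $|e^t-1|\le1.1|t|$. Hence

$$|r_j|\le1.1\Big(2\eta\sqrt{\hat x_j\hat y_j}+\frac2S|G_j|+(\hat x_j+\hat y_j)|E'_j|\Big).$$

We have $\|G\|\le S\theta$, $\|E'\|_\infty\le\theta\sqrt{\lambda S}$ and $\sum_{j\notin W}(\hat x_j+\hat y_j)^2\le2\lambda/S$. Thus

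$$\|r\|\le1.1\big(2\eta\sqrt{\hat x^T\hat y}+2\theta+\sqrt2\,\lambda\theta\big),$$

and (9) follows. ■

Now define

$$\Phi_k=M_k+\sum_{i<k}h_i(p^i)^Tq^i,\qquad D_k=\sum_{i<k}h_i\big((\hat x^i)^T\hat y^i+\|g^i\|^2\big).$$

Let $\mu=1/\sum_{i<k}h_i$, and let $\bar x,\bar y$ be the current averages. Apart from the sampling error $E^k$, (5) and (7) identify $\mu\Phi_k$ with the smoothed duality gap

$$\bar x^T\bar y+\frac\mu N\sum_j\big(e^{-\bar x_j/\mu}+e^{-\bar y_j/\mu}\big).$$

The first inequality below is thus our version of the excessive gap condition.

**Lemma 3.3.** In a regular run, $\Phi_k+\frac12D_k\le3$ and $M_k+D_k\le\lambda$ for $0\le k\le T$.

**Proof.** We use induction on $k$, starting from $\Phi_0=M_0=2$ and $D_0=0$. Suppose that the assertions hold up to $k$. Then Lemma 3.2 applies, and it gives $\mathbf 1^T(\hat x+\hat y)\le2\lambda$.

By (b), each entry of the two increments in line 8 has absolute value at most $2\eta\lambda+\theta\sqrt\lambda\le1$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get

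$$M_{k+1}-M_k\le-h\big(x^T\hat y+y^T\hat x+\gamma(x-y)^T\xi\big)+2h^2\sum_j(x_j\hat y_j^2+y_j\hat x_j^2)+2M_kh^2\gamma^2 .$$

By (8), the middle term is at most $4.4\,\eta\lambda h\,\hat x^T\hat y\le0.1\,h\,\hat x^T\hat y$. By (b), the last term is at most $2\lambda^2\theta^2$. We also have $x^T\hat y+y^T\hat x\ge1.8\,\hat x^T\hat y$ and

$$p^Tq=\hat x^T\hat y+g^T(\hat x-\hat y)-\|g\|^2 .$$

Together these give

$$\Phi_{k+1}-\Phi_k\le h\big(-0.7\,\hat x^T\hat y-\|g\|^2+g^Tr\big)-h(x-y)^T(\gamma\xi-g)+2\lambda^2\theta^2 .$$

From (9) we obtain

$$g^Tr\le\tfrac12\|g\|^2+\tfrac12\|r\|^2\le\tfrac12\|g\|^2+9\eta^2\hat x^T\hat y+4\lambda^2\theta^2 .$$

Since $h\le\eta$, it follows that

$$\Phi_{k+1}-\Phi_k+\tfrac12(D_{k+1}-D_k)\le3\lambda^2\theta^2-h(x-y)^T(\gamma\xi-g).$$

The same inequality holds for all earlier iterations. Summing and using (d), we find

$$\Phi_{k+1}+\tfrac12D_{k+1}\le2+\frac{24}{\lambda^2}+\sqrt{\frac8\lambda}\le3 .$$

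It remains to bound $M=M_{k+1}$. Every entry of $x^{k+1}$ and $y^{k+1}$ is at most $M$. By (6), (7) and (c),

$$\sum_{i\le k}h_ip^i\ge-(1+\ln N+\ln^+M)\mathbf 1,\qquad \sum_{i\le k}h_iq^i\ge-(1+\ln N+\ln^+M)\mathbf 1, \tag{10}$$

where $\ln^+M=\max\{0,\ln M\}$. Now (4) and (5) yield

$$\Phi_{k+1}\ge M-2(1+\ln N+\ln^+M).$$

As $2\ln^+M\le M/2+1$, we conclude that $M+D_{k+1}\le12+4\ln N\le\lambda$. ■

**Lemma 3.4.** A regular run does not stop in line 4, and it returns a $\delta$-solution.

**Proof.** The first assertion follows from Lemmas 3.2 and 3.3.

If $h_k<\eta$, then $h_k\|g^k\|\ge\theta/2$. Such an iteration contributes at least $\theta^2/(4\eta)$ to $D_T$, so there are at most $4\eta\lambda/\theta^2=T/2$ of them. Therefore

$$B:=\sum_{k<T}h_k\ge\frac{\eta T}2\ge\frac\lambda\delta .$$

The averages $\bar x$ and $\bar y$ lie in the required affine spaces. By (10), their entries are at least $-(1+\ln N+\ln\lambda)/B\ge-\delta$. Finally, (5) gives

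$$B\,\bar x^T\bar y=\sum_{k<T}h_k(p^k)^Tq^k\le\Phi_T\le3,$$

whence $\bar x^T\bar y\le\delta$. ■

## 4. Time Complexity per Iteration

We now run Algorithm 1 on $N$ problems with the same matrix $P$. The average cost of an iteration becomes $\tilde O(N^\kappa)$ per problem.

**Lemma 4.1.** Let $0<\delta\le 1/N$. Given $P$ and at most $N$ pairs $(b,c)$ satisfying (4), one can find $\delta$-solutions for all of them in an expected number of $\tilde O(N^{1+\kappa}/\delta)$ operations.

**Proof.** All runs use the same sketches and the same vectors $\xi^k$. We describe the work in one block.

*Before the block.* We draw all sketches and sign vectors for the block and stack them as the rows of a matrix $\Xi$. Drawing them early does not change the distribution of any run. Lines 6 and 7 need $O(\lambda S)$ rows. Line 3 makes $O(S\theta)$ estimates, each needing $O(\lambda(1+S\theta)^2)$ rows. Since $\theta\le N^{-1/2}$ and $\kappa\le3/4$, we have $(S\theta)^3=O(S)$. So $\Xi$ has $O(\lambda S)$ rows.

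We compute $\Xi P$ and $\Xi Q$. Then we compute

$$\Xi g^{k_0}=(\Xi Q)(x^{k_0}-b)-(\Xi P)(y^{k_0}-c)$$

for all runs together. By (3), these products cost $\tilde O(N^{1+2\kappa})$ operations.

*During the block.* Each run stores $U^k$ and $V^k$ on its own set $W$. It also stores the numbers $h_i\gamma_i$ and the following sums over the block:

$$\sum h_i,\qquad \sum h_i(\hat x^i-x^{k_0}),\qquad \sum h_i(\hat y^i-y^{k_0}).$$

The last two are supported on $W$. For a row $a^T$ of $\Xi$, we have

$$a^Tg^k=a^Tg^{k_0}+(Qa)^T(\hat x^k-x^{k_0})-(Pa)^T(\hat y^k-y^{k_0}).$$

This is evaluated in $O(1+|W|)$ operations, and the stored sums give $a^TG^k$ at the same cost. When an index $j$ enters $W$, we recover $U^k_j$ and $V^k_j$ from the stored numbers in $O(S)$ operations.

Line 4 enforces $|W|\le2\lambda S$. Hence all this takes $\tilde O(S^2)$ operations per run. Decoding the coordinate sketches takes a further $\tilde O(NS\theta)=\tilde O(S^2)$ operations per run, because $N\theta\le\sqrt N\le S$.

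*After the block.* The vectors $\sum h_i\gamma_i\xi^i$ of all runs are the columns of one product of an $N\times S$ matrix with an $S\times N$ matrix. After this product, each run updates $U$, $V$ and its overall sums $\sum h_i\hat x^i$ and $\sum h_i\hat y^i$ in $O(N)$ operations.

A block thus costs $\tilde O(N^{1+2\kappa})$ operations for all runs together, and there are $\tilde O(1/(\delta S))$ blocks. Since $g$ is affine, the outputs are obtained from the averages of $\hat x^k$ and $\hat y^k$ by $O(1)$ square matrix products. These fit within the bound, because

$$\omega\le1-\kappa+\omega(1,\kappa,1)<2+\kappa .$$

By Lemmas 3.1 and 3.4 and the union bound, all runs succeed with probability at least $1/2$. Any returned pair lies in the required affine spaces, and its inequalities can be tested in $O(N)$ operations. We repeat the computation until all runs succeed. ■

## 5. Computing the Cuts

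We call the polytope

$$K=\{u\in\mathbb R^N: u\ge0,\ u-\mathbf 1\in\mathcal L\}$$

*centered* if we are given $P$ and a vector $s\in\mathcal L^\perp$ with $s\ge\mathbf 1$ and $\mathbf 1^Ts\le3N$. Every $u\in K$ then satisfies $\mathbf 1^Tu\le s^Tu=s^T\mathbf 1\le3N$. For $f\in\mathbb R^N$, linear programming duality gives

$$\operatorname{opt}(f):=\max_{u\in K}f^T(u-\mathbf 1)=\min\{\mathbf 1^Tw: w\ge0,\ w+f\in\mathcal L^\perp\}. \tag{11}$$

Whenever $u-\mathbf 1\in\mathcal L$ and $w+f\in\mathcal L^\perp$, we have

$$u^Tw=\mathbf 1^Tw-f^T(u-\mathbf 1). \tag{12}$$

**Theorem 5.1.** Let $K$ be centered and $0<\varepsilon\le1$. For any list of at most $N$ objectives $f$, one can compute feasible pairs $(u,w)$ for (11) with

$$\mathbf 1^Tw-f^T(u-\mathbf 1)\le\varepsilon\operatorname{opt}(f)$$

in an expected total of $\tilde O(N^{2+\kappa}/\varepsilon)$ operations.

**Proof.** One matrix product gives all vectors $Pf$. If $Pf=0$, we take $u=\mathbf 1$ and $w=0$. Otherwise put $\Gamma_0=4N\|Pf\|_\infty$. We have $\|u-\mathbf 1\|_1\le4N$ on $K$, and $\mathbf 1+Pf/\|Pf\|\in K$. Therefore

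$$0<\operatorname{opt}(f)\le\Gamma_0\le4N\operatorname{opt}(f).$$

Given any $\Gamma\ge\operatorname{opt}(f)$, put $b=\mathbf 1/(3N)$ and $c=-f/\Gamma$. Dividing the two members of an optimal pair for (11) by $3N$ and $\Gamma$, respectively, shows that (4) holds. Let $(\bar x,\bar y)$ be a $\delta$-solution for $\delta=\varepsilon/(27N)$. With $\beta=3N\delta$, define

$$u=\frac{3N\bar x+\beta\mathbf 1}{1+\beta},\qquad w=\Gamma(\bar y+\delta s).$$

This pair is feasible for (11). Applying (12) to $3N\bar x$ and $\Gamma\bar y$, we get

$$\mathbf 1^Tw\le\Gamma\mathbf 1^T\bar y+\beta\Gamma\le(1+\beta)f^T(u-\mathbf 1)+2\beta\Gamma\le f^T(u-\mathbf 1)+\frac{\varepsilon\Gamma}3 .$$

Starting from $\Gamma_0$, we repeatedly replace $\Gamma$ by $\mathbf 1^Tw$. This number lies between $\operatorname{opt}(f)$ and $\operatorname{opt}(f)+\Gamma/3$. After $\lceil\log_3(4N)\rceil$ rounds we have $\Gamma\le3\operatorname{opt}(f)$, and one more round gives the required pair. Each round is carried out for all objectives together by Lemma 4.1. ■

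To center (2), we use the following result.

**Lemma 5.2.** (Lemmas 2.1 and 4.2 and Theorem 2.2 of [9]) Consider a linear program in standard form with $N$ variables. Let $a>0$ be primal feasible and let $z>0$ be a feasible dual slack vector, with $0.98\,\tau\mathbf 1\le az\le\tau\mathbf 1$. Then a pair with the same properties for $0.909\,\tau$ can be computed in an expected number of $N^{\omega+o(1)}$ operations.

Let $d_j(t)$ be the maximum of $x_j$ subject to $Ax=0$ and $-t\mathbf 1\le x\le\mathbf 1$. Thus $d_j(0)=d_j^*$.

**Lemma 5.3.** Let $0\le t_0<1$, $t_0+\rho>0$ and $0<\varepsilon\le1$. One can compute $v^1,\dots,v^n\in\mathcal R_A$ such that the numbers $d_j=\min\{1,\sigma_j(v^j)\}$ satisfy

$$d_j^*\le d_j\le d_j(t_0)+\varepsilon\big(d_j(t_0)+t_0\big).$$

The expected number of operations is $\tilde O(n^{2+\kappa}/\varepsilon)+n^{\omega+o(1)}\log(4/(t_0+\rho))$.

**Proof.** Put $N=2n$. We minimize $t$ subject to

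$$a=(x+t\mathbf 1,\ \mathbf 1-x)\ge0,\qquad x\in\mathcal N_A .$$

This is a linear program in standard form in the variable $a$, with optimal value $-\rho$. Its dual slack vectors are the vectors $z=(\pi,\pi')\ge0$ with $\pi-\pi'\in\mathcal R_A$ and $\mathbf 1^T\pi=1$. The duality gap is

$$a^Tz=t+\mathbf 1^T\pi'\ge t+\rho. \tag{13}$$

We start from $x=0$, $t=1$, $z=\mathbf 1/n$ and $\tau=1/n$, and apply Lemma 5.2 until $t\le t_0$. By (13), this takes $O(\log(4/(t_0+\rho)))$ applications.

Let $(a,z)$ be the convex combination of the last two pairs for which $t=t_0$, and let $x^c$ be the corresponding point of $\mathcal N_A$. Let $\tau$ be the parameter of the earlier pair. Since (13) is linear, $a^Tz\le N\tau$. The squares of the two weights add up to at least $1/2$, so

$$a_iz_i\ge\tfrac12\cdot0.98\cdot0.909\,\tau\ge\tau/3\qquad\text{for all } i.$$

Now take

$$\mathcal L=\{(x,-x)/a: x\in\mathcal N_A\},\qquad s=3az/\tau .$$

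Then $s\in\mathcal L^\perp$, and computing $P$ costs $n^{\omega+o(1)}$ operations. So $K$ is centered. Its points are the nonnegative vectors $u=(x+t_0\mathbf 1,\mathbf 1-x)/a$ with $x\in\mathcal N_A$.

We apply Theorem 5.1 to the objectives $f=a_je_j$, $j=1,\dots,n$. For these,

$$\operatorname{opt}(f)=d_j(t_0)-x^c_j\le d_j(t_0)+t_0 .$$

Write the resulting dual vector as $w=a\,(\pi,\pi')$. The condition $w+f\in\mathcal L^\perp$ says that $v^j=e_j+\pi-\pi'$ belongs to $\mathcal R_A$. Since $(v^j)^Tx^c=0$, we have

$$\mathbf 1^Tw=t_0\mathbf 1^T\pi+\mathbf 1^T\pi'-x^c_j .$$

Hence $\mathbf 1^T\pi'\le(1+\varepsilon)\operatorname{opt}(f)+x_j^c$, and Lemma 2.1 completes the proof. ■

**Proof of Theorem 1.1.** In case (i) we have $\rho>0$, and we apply Lemma 5.3 with $t_0=0$. The value of $\rho$ need not be known.

In case (ii), Cramer's rule shows that each positive coordinate of a vertex of (2) is at least $1/\Delta$. Thus either $d_j^*=0$ or $d_j^*\ge1/\Delta$.

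Take a basic optimal solution $(\pi,\pi')$ of the dual program in Lemma 2.1. It satisfies $\pi\pi'=0$, and both vectors vanish on a set $J$ of $m$ indices for which $A_J$ is nonsingular. Hence $v=e_j+\pi-\pi'$ is zero or a row of $A_J^{-1}A$. Its entries have absolute value at most $\Delta$, so $\mathbf 1^T\pi\le n\Delta$. As $x_j=(\pi'-\pi)^Tx$ on $\mathcal N_A$, it follows that

$$d_j(t)\le d_j^*+tn\Delta\qquad(t\ge0).$$

We apply Lemma 5.3 with accuracy $\varepsilon/2$ and $t_0=\varepsilon/(8n\Delta^2)$. This gives

$$d_j^*\le d_j\le\Big(1+\frac\varepsilon2\Big)d_j^*+\frac{\varepsilon}{4\Delta}.$$

If $d_j<1/\Delta$, then $d_j^*=0$, and we replace $d_j$ by zero. Otherwise $d_j^*\ge1/\Delta$, and therefore $d_j\le(1+\varepsilon)d_j^*$. ■
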